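# Coarse Grids Are Unavoidable Minors of Diagonally Dominant Preconditioners for Grid Laplacians

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how simple the sparsity graph of a good preconditioner can be. Let $A$ be a nonsingular Laplacian matrix on the $d$-dimensional grid with $n=N^d$ nodes, where $d\ge2$ is fixed, the edge weights have bounded ratio, and the interior rows sum to zero. We allow every symmetric positive definite preconditioner that is Diagonally Dominant (DD) after a diagonal scaling. It may have arbitrary signs and weights, and any number of auxiliary unknowns. Let $\kappa$ be the ratio of the extreme eigenvalues of the preconditioned matrix. For these preconditioners we prove:

1. The sparsity graph has the $d$-dimensional grid of side $\lfloor cN/\kappa\rfloor$ as a minor, for a constant $c>0$. This is optimal up to the constant.
2. For $d\ge3$, the best planar preconditioner has $\kappa=\Theta(n^{1/d})$, as does the best tree. If $r$ eigenvalues are discarded at each end of the spectrum, the best ratio is $\Theta((n/(r+1))^{1/d})$.
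3. For $d=3$, the best preconditioner with no $K_h$ minor has $\kappa=\Theta(1+(n/h^2)^{1/3})$.

The lower bounds come from a general theorem that transfers minors from a matrix to its preconditioners. It also gives, for any fixed $h$ and $\Delta$, DD matrices with no $K_6$ minor for which every such preconditioner of degree at most $\Delta$ with no $K_h$ minor has $\kappa=\Omega(n)$. Dominance cannot be dropped: without it, the three-dimensional grid has a planar preconditioner with $O(n)$ unknowns and $\kappa=O(n^{1/12})$.

**Keywords**—Preconditioners, Lower bounds, Graph minors, Diagonal dominance, Support trees, Schur complements.

## 1. INTRODUCTION

Reif [1] studies preconditioned iterations for DD systems on regular grids and on graphs with a forbidden minor. In three or more dimensions, large grids are outside the second class. One may still hope to precondition them by a member of that class, particularly since planar Laplacian systems can be solved in linear work per digit [4]. The support trees of Gremban, Miller and Zagha [2,3] show that auxiliary unknowns help: they give condition number $n^{1/d}\log^{O(1)}n$ with a graph that has no cycles. We determine how much can be gained by passing from trees to larger minor-closed families.

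### 1.1. Generalized Diagonal Dominance

For a symmetric matrix $M$, write $M[f,g]=f^\top Mg$ and $M[f]=M[f,f]$. We call $M[f]$ the *energy* of $f$. The *sparsity graph* $G(M)$ has an edge $ij$ whenever $i\ne j$ and $m_{ij}\ne0$. The *comparison matrix* $\bar M$ has the same diagonal as $M$ and off-diagonal entries $-|m_{ij}|$.

We call $M$ *Generalized Diagonally Dominant* (GDD) if it is Symmetric Positive Definite (SPD) and $\bar M$ is positive semidefinite. An SPD matrix is GDD exactly when a symmetric diagonal scaling makes it DD, and also exactly when its energy is a sum of squares of linear forms in at most two unknowns each [5]. Our proofs use only the definition.

### 1.2. Preconditioners with Auxiliary Unknowns

Let $A$ be SPD with index set $V$ of size $n$. A *preconditioner* for $A$ is an SPD matrix $B$ with a finite index set $U\supseteq V$. To apply it, we pad a vector with zeros, solve a system in $B$, and restrict the solution to $V$. This multiplies by $S^{-1}$, where the *Schur complement* $S$ is given by
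$$S[f]=\min\{B[g]: g|_V=f\}.$$
Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $S^{-1}A$. For integers $0\le r<n/2$, define
$$\kappa_r(A,B)=\lambda_{n-r}/\lambda_{r+1},\qquad \kappa(A,B)=\kappa_0(A,B).$$
By interlacing, $\kappa_r$ is a lower bound on the eigenvalue ratio after any symmetric correction of $S^{-1}$ of rank $r$ that leaves it SPD. Adding an arbitrary coarse space of dimension $r$ is one example. The Euclidean condition number used in [1] is at least the eigenvalue ratio, so our lower bounds apply to it as well.

### 1.3. Grid Laplacians

Fix $d\ge2$; all constants may depend on $d$. Let $\Gamma_q$ be the grid graph on $\{0,\dots,q-1\}^d$. A *$\mu$-bounded grid Laplacian* is an SPD matrix $A$ on the $n=N^d$ nodes of $\Gamma_N$ with
$$A[f]=\sum_{xy\in E(\Gamma_N)}a_{xy}(f(x)-f(y))^2+\sum_x\nu_xf(x)^2,$$
where $1\le a_{xy}\le\mu$, $\nu_x\ge0$, and $\nu_x=0$ at interior nodes. This includes the usual Poisson matrix with Dirichlet or mixed boundary conditions.

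### 1.4. Graph Minors

A simple graph $F$ is a *minor* of $G$ if its nodes can be represented by disjoint connected subgraphs of $G$, called *branch sets*, with adjacent nodes represented by adjacent branch sets. A minor-closed family is *proper* if it omits some graph. An *apex graph* becomes planar when one suitable node is deleted, and so has no $K_6$ minor.

The *elements* of $F$ are its nodes and edges. Two distinct elements are *apart* unless one is an edge and the other is an end of that edge. In particular, any two nodes are apart, and so are any two edges.

### 1.5. Our Results and Previous Bounds

OUR METHODS. A smooth bump of width $\ell$ on the grid has energy about $\ell^{d-2}$. Cutting it into two substantial parts raises the energy to at least a constant times $\ell^{d-1}$. If $\kappa$ is much less than $\ell$, a low energy extension of the bump to $U$ must therefore have one dominant connected component. We show that many bumps can be extended at once while disjoint supports remain disjoint. Their dominant components then form a minor.

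COMPARISON WITH PREVIOUS WORK. The closest lower bound is due to Miller and Richter [6]. They prove a nearly linear bound for spanning trees of the square mesh and extend it to spanning subgraphs with few extra edges. That setting has no auxiliary unknowns. Support trees do have them [2,3], and were constructed for general graphs by Maggs *et al.* [7]. We claim no novelty for the special case of trees. We know of no earlier lower bound for planar preconditioners of grids with unrestricted auxiliary unknowns. Such graphs can have arbitrarily large separators, and Theorem 4.4 shows that the sparsity pattern alone cannot give our bound.

Several ingredients have precedents. The models of Section 3 are an energy analogue of fat minors [9], and subdivided graphs were used for lower bounds on metric embeddings into minor-closed families in [10]. Disjointly supported test vectors are central to higher-order Cheeger inequalities [11]. Subtracting competing functions to obtain disjoint supports is familiar from segregation problems [12]. Our matching upper bound reweights the support trees of [2,3] and joins them by a quotient graph, as in the Steiner preconditioners of Koutis and Miller [8].

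Tazari and Müller-Hannemann [13] showed that splitting nodes to reduce degree can force large clique minors. Theorem 4.3 extends that obstruction to all GDD approximations. The crossing gadget in Theorem 4.4 is the linear form of the classical exclusive-or crossover, and a similar gadget for quadratic forms appears in [14].

### 1.6. Organization

Section 2 proves two lemmas on vectors with disjoint supports. Section 3 uses them to transfer minors to preconditioners. Section 4 states our main results and proves the tight bounds for grids. Section 5 contains the remaining proofs, and Section 6 concludes. The Appendix constructs clique minors in the three-dimensional grid.

## 2. VECTORS WITH DISJOINT SUPPORTS

The *support* of a vector is the set of indices where it is nonzero. Absolute values, positive parts and products of vectors are taken entrywise. For symmetric $M$,
$$M[g]-\bar M[|g|]=2\sum_{i\ne j}(m_{ij}g_ig_j)_+\ge0. \tag{1}$$
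Since the off-diagonal entries of $\bar M$ are nonpositive, we also have
$$\bar M[y_+]\le\bar M[y_+,y]. \tag{2}$$

### 2.1. Counting Eigenvalues

**PROPOSITION 2.1.** *Let $M$ be GDD. Then its Schur complements are GDD. If $f_1,\dots,f_m$ have disjoint supports, then $M[\sum_jf_j]\le2\sum_jM[f_j]$.*

PROOF. It suffices to eliminate one index $k$. Let $S$ and $S'$ be the resulting Schur complements of $M$ and $\bar M$. They have the same diagonal, and for $i\ne j$,
$$s'_{ij}=-|m_{ij}|-|m_{ik}m_{kj}|/m_{kk}\le-|s_{ij}|.$$
Thus $\bar S[x]\ge\bar S[|x|]\ge S'[|x|]\ge0$. For the second claim, $\bar M[\sum_j|f_j|]\ge0$ and (1) give
$$\sum_{i\ne j}M[f_i,f_j]\le-\sum_{i\ne j}\bar M[|f_i|,|f_j|]\le\sum_j\bar M[|f_j|]\le\sum_jM[f_j].\qquad∎$$

**LEMMA 2.1.** *Let $P,Q$ be GDD and $\theta>0$. Suppose $f_1,\dots,f_m$ have disjoint supports and $P[f_j]>4\theta Q[f_j]$ for every $j$. Then $P[f]>\theta Q[f]$ for all nonzero $f$ in a subspace of dimension at least $m/3$.*

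PROOF. Normalize so that $P[f_j]=1$. The Gram matrix $(P[f_i,f_j])$ has trace $m$, and its eigenvalues are at most $2$ by Proposition 2.1. Hence at least $m/3$ eigenvalues are at least $1/2$. For nonzero $x$ in the span of their eigenvectors, $f=\sum_jx_jf_j$ satisfies
$$P[f]\ge\tfrac12\sum_jx_j^2>2\theta\sum_jx_j^2Q[f_j]\ge\theta Q[f].\qquad∎$$

### 2.2. Disjoint Extensions

The next lemma bounds the energy of each extension separately. A bound on the total energy would lose a fraction of the elements of $F$, and a small fraction suffices to cut a grid into small pieces.

**LEMMA 2.2.** *Let $B$ be indexed by $U\supseteq V$, with $\bar B$ positive definite, and let $S$ be its Schur complement on $V$. For each element $z$ of a graph $F$, let $\phi_z\ge0$ be a nonzero vector on $V$. Suppose that elements which are apart have vectors with disjoint supports. Then the $\phi_z$ have extensions $g_z$ to $U$ with the same disjointness property and*
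$$B[g_z]\le19\,S[\phi_z]\qquad\text{for every }z.$$

PROOF. Let $u_z$ and $p_z$ be the extensions of $\phi_z$ of least energy for $B$ and for $\bar B$, respectively. Then $Bu_z$ and $\bar Bp_z$ vanish outside $V$. Put $D_z=B[u_z]=S[\phi_z]>0$. By (1),
$$\bar B[p_z]\le\bar B[|u_z|]\le D_z.$$

*Step 1: $|u_z|\le p_z$.* For $i\notin V$, the equation $(Bu_z)_i=0$ gives $(\bar B|u_z|)_i\le0$. So $y=|u_z|-p_z$ vanishes on $V$ and satisfies $\bar By\le0$ elsewhere. By (2), $\bar B[y_+]\le0$, and hence $y_+=0$. In particular, $p_z\ge0$.

*Step 2: weights for the elements.* Define $R_{zz'}=-\bar B[p_z,p_{z'}]$ if $z,z'$ are apart, and $R_{zz'}=0$ otherwise. In the first case,
$$R_{zz'}=-\sum_{i\in V}\phi_z(i)(\bar Bp_{z'})_i\ge0,$$
because $p_{z'}$ is nonnegative and vanishes on the support of $\phi_z$. If the elements of a set $I$ are pairwise apart, then $\bar B[\sum_{z\in I}x_zp_z]\ge0$ gives
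$$\sum_{z,z'\in I}R_{zz'}x_zx_{z'}\le\sum_{z\in I}D_zx_z^2.$$

Choose each node of $F$ independently with probability $1/2$. Let $I$ consist of the chosen nodes and the edges with neither end chosen. Each element belongs to $I$ with probability at most $1/2$. Two elements that are apart both belong to $I$ with probability at least $1/16$. With $D=\operatorname{diag}(D_z)$, taking expectations gives $x^\top Rx\le8x^\top Dx$ for all $x\ge0$.

Since $R$ is symmetric and nonnegative, $D^{-1}R$ has spectral radius at most $8$. Thus $\delta=\sum_{j\ge0}(D^{-1}R/9)^j\mathbf 1$ is a positive vector, and
$$R\delta\le9D\delta. \tag{3}$$

*Step 3: the extensions.* Define
$$s_z=\frac1{\delta_z}\sum_{z'\text{ apart from }z}\delta_{z'}p_{z'},\qquad w_z=(|u_z|-s_z)_+,\qquad g_z=\operatorname{sign}(u_z)\,w_z.$$
The vector $s_z$ is nonnegative and vanishes on the support of $\phi_z$, so both $w_z$ and $g_z$ extend $\phi_z$. If $z,z'$ are apart and $g_z(i)\ne0$, then
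$$\delta_z|u_z(i)|>\delta_{z'}p_{z'}(i)\ge\delta_{z'}|u_{z'}(i)|.$$
This cannot also hold with $z$ and $z'$ exchanged, so $g_{z'}(i)=0$.

*Step 4: their energy.* The vector $\bar Bs_z$ vanishes outside $V$, and $w_z=p_z$ on $V$. By (3),
$$-\bar B[w_z,s_z]=-\bar B[p_z,s_z]=(R\delta)_z/\delta_z\le9D_z.$$
Now (2) gives
$$\bar B[w_z]\le\bar B[w_z,|u_z|-s_z]\le\tfrac12\bar B[w_z]+\tfrac12\bar B[|u_z|]+9D_z,$$
so $\bar B[w_z]\le\bar B[|u_z|]+18D_z$. Finally, $g_z$ is obtained from $u_z$ by moving entries toward zero. Hence (1) gives
$$B[g_z]-\bar B[w_z]\le B[u_z]-\bar B[|u_z|].$$
Adding the last two inequalities yields $B[g_z]\le19D_z$. ∎

## 3. BOUNDING PRECONDITIONER CONDITION BY GRAPH MINORS

Suppose we have vectors $\phi_z$ as in Lemma 2.2. Suppose also that, for each edge $e$ of $F$ and each end $v$ of $e$, we have a nonempty set contained in the supports of both $\phi_v$ and $\phi_e$. We call this set a *port* of $v$ and of $e$.

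A set $C\subseteq V$ *splits* an element $z$ if it contains at least a quarter of some port of $z$ and omits at least a quarter of some port of $z$, possibly the same one. The vectors and ports form a *$K$-model of $F$ in $A$* if
$$A[\phi_z\mathbf 1_C]>K\,A[\phi_z]\qquad\text{whenever $C$ splits $z$.}$$

**THEOREM 3.1.** *Let $A$ be GDD and let $B$ be a GDD preconditioner for $A$. Suppose $F$ has a $K$-model in $A$ with $K\ge305\,\kappa_r(A,B)$. Then some graph obtained from $F$ by deleting at most $12r$ elements is a minor of $G(B)$. In particular, if $r=0$, then $F$ is a minor of $G(B)$.*

Here deleting a node also removes its incident edges.

PROOF. Adding a small positive multiple of the identity to $B$ preserves $G(B)$ and makes $\bar B$ positive definite. By continuity, we may assume this has been done and that $K\ge304\kappa$, where $\kappa=\kappa_r(A,B)$. Scale $B$ so that $\lambda_{n-r}=1$ and $\lambda_{r+1}=1/\kappa$. By the min-max principle, a subspace on whose nonzero vectors $A[f]>S[f]$ has dimension at most $r$. The same is true of the inequality $S[f]>\kappa A[f]$.

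Call an element $z$ *bad* if

(i) $S[\phi_z]>4\kappa A[\phi_z]$, or

(ii) $A[\phi_z\mathbf 1_C]>4S[\phi_z\mathbf 1_C]$ for some $C\subseteq V$.

By Proposition 2.1, $S$ is GDD. The vectors belonging to nodes have disjoint supports, so Lemma 2.1 shows that at most $3r$ nodes satisfy (i) and at most $3r$ satisfy (ii). The same holds for edges. Delete the bad elements, of which there are at most $12r$.

Take the extensions $g_z$ of Lemma 2.2, and let $z$ be a remaining element. Let $H_z$ be the subgraph of $G(B)$ induced by the support of $g_z$. If $C$ is a union of components of $H_z$, then
$$B[g_z]=B[g_z\mathbf 1_C]+B[g_z-g_z\mathbf 1_C]\ge B[g_z\mathbf 1_C].$$
Consequently,
$$A[\phi_z\mathbf 1_{C\cap V}]\le4S[\phi_z\mathbf 1_{C\cap V}]\le4B[g_z]\le76S[\phi_z]\le304\kappa A[\phi_z].$$
Thus $C\cap V$ does not split $z$.

Add the components of $H_z$ one at a time, stopping when their union first contains at least a quarter of some port of $z$. Since this union does not split $z$, it contains more than three quarters of every port. The preceding union contained less than a quarter of every port. So the last component added, call it $T_z$, contains more than half of every port of $z$. If $z$ has no ports, let $T_z$ be any component.

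When $v$ is an end of $e$, the sets $T_v$ and $T_e$ meet in their common port. When $z,z'$ are apart, $T_z$ and $T_{z'}$ are disjoint. For each remaining edge $e=vv'$, choose a shortest path in $T_e$ from $T_v$ to $T_{v'}$. These paths are disjoint, and their interiors avoid the sets belonging to nodes. Contracting those sets, and contracting each path to one edge, gives the minor. ∎

## 4. LIMITS ON PRECONDITIONERS WITH FORBIDDEN MINORS

### 4.1. Our Results for Grid Laplacians

In a box of the grid, the *coordinate path* from $x$ to $y$ corrects the coordinates in the order $1,\dots,d$. If the sides of the box are at most $s$, each edge lies on at most $s^{d+1}$ coordinate paths. Indeed, an edge in direction $i$ determines $y_1,\dots,y_{i-1}$ and $x_{i+1},\dots,x_d$.

**THEOREM 4.1.** *There is a constant $c=c(d)>0$ with the following property. Let $B$ be a GDD preconditioner for a $\mu$-bounded grid Laplacian $A$, and let $q$ be an integer with*
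$$1\le q\le\frac{cN}{\mu\,\kappa_r(A,B)}.$$
*Then $G(B)$ has a minor obtained from $\Gamma_q$ by deleting at most $12r$ elements. For $r=0$, it has $\Gamma_q$ as a minor.*

PROOF. Take $c\le1/10$, so that $\ell=\lfloor N/(10q)\rfloor\ge N/(20q)$. We assign a box $X_z$ of $\Gamma_N$ to each element of $\Gamma_q$.

- For a node $v$, the box is $10\ell v+[\ell,8\ell)^d$.
- For the edge from $v$ to its successor in direction $i$, the box is $10\ell v+\prod_jI_j$, where $I_i=[7\ell,12\ell)$ and $I_j=[4\ell,5\ell)$ for $j\ne i$.

The ports are the intersections of incident node and edge boxes. Each has $\ell^d$ nodes. Put
$$\phi_z(x)=\bigl(1-\operatorname{dist}_\infty(x,X_z)/\ell\bigr)_+.$$
Relative to $10\ell v$, the support for a node lies in $(0,9\ell)^d$. For an edge, it lies in $(6\ell,13\ell)$ in direction $i$ and in $(3\ell,6\ell)$ in the other directions. The last two intervals are disjoint modulo $10\ell$. It follows that elements which are apart have disjoint supports.

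Each support consists of $O(\ell^d)$ interior nodes, and $\phi_z$ changes by at most $1/\ell$ along an edge. Thus
$$A[\phi_z]=O(\mu\ell^{d-2}).$$
If $C$ splits $z$, there are at least $\ell^{2d}/16$ pairs $x\in X_z\cap C$, $y\in X_z\setminus C$. Each of their coordinate paths uses an edge of $X_z$ with exactly one end in $C$. Since $\phi_z=1$ on $X_z$, every such edge contributes at least $1$ to the energy of $\phi_z\mathbf 1_C$. Hence
$$A[\phi_z\mathbf 1_C]\ge\frac{\ell^{2d}}{16(7\ell)^{d+1}}=\Omega(\ell^{d-1}).$$
We have a $K$-model of $\Gamma_q$ with $K=\Omega(N/(\mu q))$. For small enough $c$, Theorem 3.1 applies. ∎

Conversely, a coarse grid with trees attached is enough.

**THEOREM 4.2.** *Let $A$ be a $\mu$-bounded grid Laplacian and let $1\le q\le N$ be an integer. There is a DD preconditioner $B$ with $O(n)$ unknowns and $\kappa(A,B)=O(\mu N/q)$ whose graph is $\Gamma_q$ with a tree rooted at each node.*

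PROOF. Put $\ell_j=N/(2^jq)$, and let $J\ge0$ be the first index with $\ell_J\le1$. At level $j\le J$, partition the grid into nonempty boxes according to $(\lfloor x_1/\ell_j\rfloor,\dots,\lfloor x_d/\ell_j\rfloor)$. The partitions are nested, and boxes of level $j$ have sides between $\ell_j/2$ and $2\ell_j$. The boxes of level $J$ are single nodes, which we identify with $V$.

Form a network with one node for each box of each level. It has $O(n)$ nodes. Its edges of level $0$ join adjacent boxes of level $0$. Its edges of level $j\ge1$ join boxes of level $j$ to their parents. Give every edge of level $j$ the weight $2^{j/2}\ell_j^{d-1}$. Let $H$ be the Laplacian of this network and $L$ the Laplacian of $\Gamma_N$ with unit weights, both with zero row sums.

Route each grid edge by climbing from its ends until they meet or reach level $0$. In the latter case, use one edge of level $0$. A route has at most two edges of each level. Write $j(e)$ for the level of $e$ and $\nabla_eg$ for the difference of $g$ across $e$. Since $\sum_j2^{-j/2}=O(1)$, Cauchy–Schwarz gives
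$$(g(x)-g(y))^2\le O(1)\sum_{e\text{ on the route of }xy}2^{j(e)/2}(\nabla_eg)^2.$$
An edge of level $j$ is used only by grid edges leaving one box of that level, so it lies on $O(\ell_j^{d-1})$ routes. Therefore
$$L[g|_V]=O(H[g]). \tag{4}$$

In the other direction, extend $f$ to $g$ by assigning each box the average of $f$ over it. The two ends of an edge $e$ of level $j$ lie in a common box $X$ with sides $O(\ell_j)$, namely the parent or the union of two adjacent boxes. Let $L_X[f]$ be the energy of the grid edges inside $X$. Averaging over coordinate paths and applying Cauchy–Schwarz gives
$$(\nabla_eg)^2\le O(\ell_j^{-2d}\cdot\ell_j\cdot\ell_j^{d+1})L_X[f]=O(\ell_j^{2-d})L_X[f].$$
These boxes $X$ have bounded overlap at each level. So level $j$ contributes $O(2^{j/2}\ell_j)L[f]=O(2^{-j/2}N/q)L[f]$, and
$$H[g]=O(N/q)L[f]. \tag{5}$$

Set $B[g]=H[g]+\sum_{x\in V}\nu_xg(x)^2$. This matrix is DD. It is SPD because the network is connected and some $\nu_x$ is positive. The result follows from (4), (5) and $1\le a_{xy}\le\mu$. ∎

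For a family $\mathcal F$ of graphs, let $\kappa_r^*(A,\mathcal F)$ be the infimum of $\kappa_r(A,B)$ over GDD preconditioners with $G(B)\in\mathcal F$. In the following corollaries, $A$ is any $\mu$-bounded grid Laplacian with $\mu=O(1)$.

**COROLLARY 4.1.** *Let $\mathcal F$ contain the one-node graph and be closed under minors and under attaching leaves. Let $q(\mathcal F)$ be the largest $q\le N$ with $\Gamma_q\in\mathcal F$. Then*
$$\kappa_0^*(A,\mathcal F)=\Theta\bigl(N/q(\mathcal F)\bigr),$$
*with constants independent of $\mathcal F$.*

PROOF. Theorem 4.2 gives the upper bound. The lower bound is trivial if $q(\mathcal F)=N$. Otherwise $\Gamma_{q(\mathcal F)+1}\notin\mathcal F$, so Theorem 4.1 gives $q(\mathcal F)+1>cN/(\mu\kappa(A,B))$ whenever $G(B)\in\mathcal F$. ∎

**COROLLARY 4.2.** *For $d\ge3$ and the graphs of genus at most $\gamma$,*
$$\kappa_0^*=\Theta\bigl(1+(n/(\gamma+1))^{1/d}\bigr).$$
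*For $d=3$, $h\ge3$ and the graphs with no $K_h$ minor,*
$$\kappa_0^*=\Theta\bigl(1+(n/h^2)^{1/3}\bigr).$$

PROOF. The graph $\Gamma_q$ is bipartite and has $m=dq^{d-1}(q-1)$ edges. Its genus is at most $m$. For $q\ge6$ and $d\ge3$, Euler's formula bounds the genus below by $m/4-q^d/2\ge q^d/8$. Thus $q(\mathcal F)=\Theta(\min\{N,(\gamma+1)^{1/d}\})$ in the first case.

For $d=3$, a $K_h$ minor requires $\binom h2\le3q^3$, and Proposition 7.1 supplies one with $q=O(h^{2/3})$. Thus $q(\mathcal F)=\Theta(\min\{N,h^{2/3}\})$ in the second case. ∎

**COROLLARY 4.3.** *Let $d\ge3$, and fix a proper minor-closed family $\mathcal F$ containing all trees, such as the planar graphs. For $0\le r<n/2$,*
$$\kappa_r^*(A,\mathcal F)=\Theta\bigl((n/(r+1))^{1/d}\bigr).$$

PROOF. By Proposition 7.1, $\Gamma_{q_0}\notin\mathcal F$ for some constant $q_0$. For $q=q_0\lceil(12r+1)^{1/d}\rceil$, the grid $\Gamma_q$ contains more than $12r$ disjoint copies of $\Gamma_{q_0}$. One survives any deletion of $12r$ elements. Theorem 4.1 therefore forces $\kappa_r(A,B)>cN/(\mu q)$.

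For the upper bound with $r=0$, use Theorem 4.2 with $q=1$. For $r\ge1$, use it with $q=\lfloor r^{1/d}\rfloor$, and remove from the network all edges of level $0$ outside one spanning tree of $\Gamma_q$. The resulting matrix $B'$ is SPD and DD, and its graph is a tree. The difference $B-B'$ has rank at most $q^d\le r$, and so does the difference of the inverses. Since $S^{-1}$ is a principal submatrix of $B^{-1}$, interlacing gives $\kappa_r(A,B')\le\kappa(A,B)$. ∎

NOTE. The usual work guarantee for a preconditioned iteration is at least of order $n\sqrt\kappa$; see [1, Lemma 2.1]. With a planar GDD preconditioner, it therefore cannot fall below order $n^{7/6}$ on the three-dimensional grid, even if the planar systems are solved at no cost.

### 4.2. Our Results on Degree Reduction and on Dominance

The following two theorems are proved in Section 5.

**THEOREM 4.3.** *For all $h,\Delta\ge3$ there is $c'>0$ such that, for infinitely many $n$, some $n\times n$ SPD and DD matrix $A$ has the following properties. Its off-diagonal entries are $0$ or $-1$, and $G(A)$ is an apex graph. Every GDD preconditioner $B$ whose graph has maximum degree at most $\Delta$ and no $K_h$ minor satisfies $\kappa(A,B)\ge c'n$.*

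The recursion in [1, Section 5.4] reduces the degree to a constant at each level and treats the resulting graph as a member of the original minor-closed family. By Theorem 4.3, no GDD expansion does this for all apex graphs, even if we allow a larger proper family and a loss of $o(n)$ in condition number. This concerns that step of the argument only. Nearly linear work bounds for all symmetric DD systems are known by other methods [16].

Next we show that the lower bounds fail once linear forms in three unknowns are allowed.

**THEOREM 4.4.** *For every integer $1\le q\le N$, a $\mu$-bounded grid Laplacian has a planar SPD preconditioner with $O(n+q^{2d-2})$ unknowns and $\kappa=O(\mu N/q)$. Its energy is a sum of squares of linear forms in at most three unknowns each.*

For $d=3$ and $\mu=O(1)$, this gives $\kappa=O(n^{1/12})$ with $O(n)$ unknowns, and $\kappa=O(1)$ with $O(n^{4/3})$ unknowns. Planar GDD preconditioners of any size have $\kappa=\Omega(n^{1/3})$.

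## 5. PROOF OF OUR RESULTS ON DEGREE REDUCTION AND ON DOMINANCE

### 5.1. Apex Minors in Graphs of Bounded Degree

We first prove the form we need of the combinatorial obstruction in [13].

**PROPOSITION 5.1.** *For all $h,\Delta\ge3$ there is a connected apex graph $F$ such that every graph of maximum degree at most $\Delta$ with an $F$ minor has a $K_h$ minor.*

PROOF. Put $t=\binom h2$, and mark the points $(1,0),\dots,(\Delta t,0)$ of the plane. Suppose some of them are colored with $h$ colors. A finite union of disjoint polygonal trees and points does not separate the plane. We can therefore draw, one color at a time, disjoint polygonal trees containing the color classes.

These trees are at positive distance from one another. In a sufficiently fine and large square grid through the marked points, the squares meeting the trees give disjoint connected subgraphs containing the color classes. There are finitely many colorings, so one finite grid $P$ serves for all of them. Let $F$ be $P$ with one new node joined to the marked nodes.

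Suppose $G$ has maximum degree at most $\Delta$ and an $F$ minor. Take a rooted spanning tree of the branch set of the new node. For each marked node, add one edge leading to its branch set. We obtain a tree with $\Delta t$ marked leaves.

Choose a deepest node whose subtree contains at least two marked leaves. That subtree contains at most $\Delta$ of them. Join two by a path and remove the subtree. Repeating gives $t$ disjoint paths between distinct marked branch sets, with interiors in the branch set of the new node.

Assign these paths to the pairs $\{i,j\}\subseteq\{1,\dots,h\}$, and color the two marked nodes at the ends of each path $i$ and $j$. The corresponding connected subgraphs of $P$ give $h$ disjoint connected subgraphs of $G$. The paths join every two of them, so $G$ has a $K_h$ minor. ∎

### 5.2. Proof of Theorem 4.3

Take $F$ from Proposition 5.1, and let $\Delta_F$ be its maximum degree. Replace each edge by a path of $6\ell$ edges. The result is an apex graph with $n=\Theta(\ell)$ nodes, where the constants depend on $h$ and $\Delta$. Let $A$ be its Laplacian with unit weights plus $\ell^{-2}I$.

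For a node $v$ of $F$, let $X_v$ be the set of nodes within distance $2\ell$ of $v$. For an edge $e$, let $X_e$ consist of positions $2\ell,\dots,4\ell$ on its path. The ports are the single nodes in which incident sets meet. Put
$$\phi_z(x)=\bigl(1-\operatorname{dist}(x,X_z)/\ell\bigr)_+.$$
Elements which are apart have disjoint supports. Direct summation gives $A[\phi_v]\le4\Delta_F/\ell$ and $A[\phi_e]\le6/\ell$.

If $C$ splits $z$, then some edge of the connected set $X_z$ has exactly one end in $C$, so $A[\phi_z\mathbf 1_C]>1$. We thus have a $K$-model of $F$ with $K=\ell/(6\Delta_F)$. By Proposition 5.1, the graph of a preconditioner as in the theorem has no $F$ minor. Theorem 3.1 gives $\kappa(A,B)>K/305=\Omega(n)$. ∎

### 5.3. Proof of Theorem 4.4

Start with the matrix $B$ of Theorem 4.2. Place each node $v$ of $\Gamma_q$ within distance $1/10$ of $(v_1,v_2)$, in general position, and draw the edges as segments. Each edge crosses $O(q^{d-2})$ others, so there are $O(q^{2d-2})$ crossings. Draw the attached trees near their roots without further crossings.

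Orient the edges of $\Gamma_q$. At each crossing, place unknowns $a,a'$ just before and after it on one edge, $b,b'$ just before and after it on the other, and $s$ at the crossing itself. Impose
$$s-a-b=0,\qquad s-a'-b=0,\qquad s-a-b'=0.$$
These equations are equivalent to $a'=a$, $b'=b$ and $s=a+b$. The squares of the three forms have a sparsity graph contained in the wheel with center $s$ and rim $a,b,a',b'$.

On each crossed edge $u\to v$, also require the first incoming unknown to equal the unknown at $u$. Require each later incoming unknown to equal the preceding outgoing one. In the energy term of that edge, replace the unknown at $u$ by the last outgoing unknown.

Let $B_\tau$ be this modified energy plus $\tau>0$ times the sum of the squares of all the constraints. Its graph is planar and has $O(n+q^{2d-2})$ nodes. Every vector $g$ on the old unknowns has exactly one extension satisfying the constraints, and that extension has energy $B[g]$. Hence $B_\tau$ is SPD.

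For fixed $g$, the extension of least energy has squared constraint residual at most $B[g]/\tau$. It therefore tends to the constrained extension as $\tau\to\infty$. So the Schur complement of $B_\tau$ on the old unknowns tends to $B$, and $\kappa(A,B_\tau)\le2\kappa(A,B)$ for large $\tau$. ∎

## 6. CONCLUSION

For grid Laplacians with bounded weight ratio, a GDD preconditioner of condition number $\kappa$ must contain a coarse grid of side proportional to $N/\kappa$, and that grid with trees attached suffices. Up to constants, one construction is therefore optimal in every minor-closed family that permits attaching leaves.

Our bounds concern eigenvalue ratios for one preconditioner solve, with an optional correction of low rank. They do not cover sums of several solves, and they are not lower bounds on the actual number of conjugate gradient iterations. We leave open whether Theorem 3.1 has a converse for general sparse matrices: does the absence of $K$-models of $K_5$ and $K_{3,3}$ yield a planar GDD preconditioner with $\kappa\le(K\log n)^{O(1)}$?

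## 7. APPENDIX: CLIQUE MINORS IN THE THREE-DIMENSIONAL GRID

The following stacks copies of the usual row and column construction; see Wood [15] for clique minors in grids.

**PROPOSITION 7.1.** *For every integer $k\ge1$, the three-dimensional grid of side $4k^2$ has a $K_{k^3}$ minor.*

PROOF. Use the box $-k\le x,y\le2k^2$, $0\le z<2k^2$, whose sides have at most $4k^2$ nodes. Number the ordered pairs $(i,j)\in\{1,\dots,k\}^2$ by $p(i,j)\in\{0,\dots,k^2-1\}$. A star denotes a coordinate ranging over the box. For $1\le i\le k$ and $1\le a\le k^2$, the branch set $(i,a)$ consists of

- the vertical lines $(-i,2a-1,*)$ and $(2a-1,-i,*)$;
- the rows $(*,2a,2p(i,j))$, for $1\le j\le k$;
- the columns $(2a,*,2p(j,i)+1)$, for $1\le j\le k$.

All these lines are disjoint, by the signs and parities of their fixed coordinates. Within one branch set, the rows are adjacent to the first vertical line and the columns to the second. The row of $(i,a)$ at height $2p(i,j)$ is adjacent to the column of $(j,b)$ one level above it. For $(j,b)=(i,a)$, this shows that the branch set is connected. For the other pairs, it gives the edges of the clique. ∎

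## REFERENCES

1. J.H. Reif, Efficient approximate solution of sparse linear systems, *Comput. Math. Appl.* **36** (9), 37–58, (1998).
2. K.D. Gremban, G.L. Miller and M. Zagha, Performance evaluation of a new parallel preconditioner, In *Proc. 9th International Parallel Processing Symposium*, pp. 65–69, (1995).
3. K.D. Gremban, Ph.D. Thesis, Technical Report CMU-CS-96-123, Carnegie Mellon University, (1996).
4. I. Koutis and G.L. Miller, A linear work, $O(n^{1/6})$ time, parallel algorithm for solving planar Laplacians, In *Proc. SODA*, (2007).
5. E.G. Boman, D. Chen, O. Parekh and S. Toledo, On factor width and symmetric H-matrices, *Linear Algebra Appl.* **405**, 239–248, (2005).
6. G.L. Miller and P.C. Richter, Lower bounds for graph embeddings and combinatorial preconditioners, In *Proc. SPAA*, (2004).
7. B.M. Maggs, G.L. Miller, O. Parekh, R. Ravi and S.L.M. Woo, Finding effective support-tree preconditioners, In *Proc. SPAA*, (2005).
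8. I. Koutis and G.L. Miller, Graph partitioning into isolated, high conductance clusters: Theory, computation and applications to preconditioning, In *Proc. SPAA*, (2008).
9. A. Georgakopoulos and P. Papasoglu, Graph minors and metric spaces, *Combinatorica* **45**, (2025).
10. D.E. Carroll and A. Goel, Lower bounds for embedding into distributions over excluded minor graph families, In *Proc. ESA*, (2004).
11. J.R. Lee, S. Oveis Gharan and L. Trevisan, Multiway spectral partitioning and higher-order Cheeger inequalities, *J. ACM* **61** (6), (2014).
12. M. Conti, S. Terracini and G. Verzini, A variational problem for the spatial segregation of reaction-diffusion systems, *Indiana Univ. Math. J.* **54**, 779–815, (2005).
13. S. Tazari and M. Müller-Hannemann, Shortest paths in linear time on minor-closed graph classes, with an application to Steiner tree approximation, *Discrete Appl. Math.* **157**, 673–684, (2009).
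14. J. Kelner, F. Koehler, R. Meka and D. Rohatgi, On the power of preconditioning in sparse linear regression, arXiv:2106.09207, (2021).
15. D.R. Wood, Clique minors in Cartesian products of graphs, *New York J. Math.* **17**, 627–682, (2011).
16. D.A. Spielman and S.-H. Teng, Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems, *SIAM J. Matrix Anal. Appl.* **35** (3), 835–885, (2014).
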